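\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ln}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ej}{\mathbf{e}_j}
\newcommand{\Dfix}{D_w^{\mathrm{fix}}}
\newcommand{\Dimp}{D_w^{\mathrm{imp}}}
\newcommand{\Oreg}{O_{\mathrm{reg}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\co}{co}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
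\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\sffamily Nonsmooth Implicit Differentiation without Smooth Pieces:\\ Uniform and Sharp Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of the derivative of the fixed point of a nonsmooth parametric contraction by iterative differentiation (ITD) and approximate implicit differentiation (AID). The rates of \citet{GPS} require finitely many Lipschitz smooth pieces, and their constants blow up near points of nondifferentiability. We extend these rates to every definable locally Lipschitz contraction. They hold outside a lower-dimensional set of parameters, and they hold in mean over any cube of parameters. In the mean bounds, the smoothness constants are replaced by the inverse side of the cube times a number that depends on the form of the equations but not on their coefficients. In the stochastic case, an averaged method with a constant step size lowers the linear-system term of the mean square error from $\kappa^5/k$ to $\kappa^4/k$, where $\kappa$ is the condition number and $k$ the number of samples. Up to an additive logarithmic term, it reaches mean error $\epsilon$ with $O(\kappa^4\epsilon^{-2})$ samples in total, including those spent on the fixed point. Lower bounds show that the rates are sharp and that the exceptional set is unavoidable.
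\end{abstract}

\section{Introduction}

This paper is about the accuracy with which one can differentiate the solution of
\begin{equation}\label{eq:fp}
w(\lambda)=\Phi(w(\lambda),\lambda)\qquad(w(\lambda)\in\R^d,\ \lambda\in\R^m),
\end{equation}
where $\Phi(\cdot,\lambda)$ is a $q$-contraction and $\Phi$ need not be smooth, or even piecewise smooth. We treat exact evaluations of $\Phi$ as well as the composite model
\begin{equation}\label{eq:comp}
\Phi(u,\lambda)=G(T(u,\lambda),\lambda),\qquad T(u,\lambda)=\EE[\hat T_\xi(u,\lambda)],
\end{equation}
in which $T$ is known only through samples. We write $\kappa=(1-q)^{-1}$.

Such derivatives drive gradient-based hyperparameter optimization, meta-learning and the training of implicit layers. They are usually computed by ITD, which applies the chain rule to the solver, or by AID, which solves a linear system formed at an approximate solution. If $\Phi$ is Lipschitz smooth, $t$ steps of ITD have error $O(tq^{t-1})$, and $k$ steps of AID at distance $\Delta$ from the solution have error $O(q^k+\Delta)$.

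\citet{GPS} carried these rates over to definable maps with finitely many Lipschitz smooth pieces, and gave a stochastic method, NSID, for \eqref{eq:comp}. Three limitations remain. First, piecewise smoothness excludes common operators such as singular value thresholding and the projection onto the semidefinite cone. Second, the bounds contain a ratio $M_\lambda/R_\lambda$, where $M_\lambda$ measures the jump between the Jacobians of the pieces and $R_\lambda$ is a radius within which no new piece becomes active. This ratio is unbounded in $\lambda$ and in the data, which those authors identify as an obstacle to the analysis of bilevel methods. Third, their sample bound for root mean square error $\epsilon$ is $O(\kappa^{5+\alpha}\epsilon^{-2})$, where $\alpha>0$ depends on the solver, and it comes with no matching lower bound.

We address all three with one observation. Along a line of parameters, the worst derivative error is bounded by the speed of a definable curve that stays in a ball whose radius is the error of the solver. Such a curve can turn back only a bounded number of times, so it is short.

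\paragraph{Contributions}
\begin{itemize}
\item We prove rates for ITD and AID for every definable locally Lipschitz contraction (Theorem~\ref{th:det}). They contain Theorem~4.1 of \citet{GPS} as a special case. Averaged over a cube of side $\delta$, they have the form of the smooth rates, with a constant $N/\delta$ in place of all smoothness constants. One value of $N$ serves a whole definable family of problems. For semialgebraic maps $\log N$ is polynomial in the dimensions, and for maps with $P$ affine pieces one can take $N=4mP^2$.
\item We analyze an averaged version of NSID in the same generality. Under the hypotheses of \citet{GPS}, it improves their term $\kappa^5/k$ to $\kappa^4/k$ at every $\lambda$ (Theorem~\ref{th:stoch}). Its total cost for mean error $\epsilon$ has leading order $\kappa^4\epsilon^{-2}$ (Theorem~\ref{th:samples}).
\item We prove lower bounds (Section~\ref{se:lower}). The linear rates can fail at exceptional parameters, the mean cannot be replaced by a higher moment, and $N$ can be exponential in the number of activations. Each leading term of the sample bound is necessary for every algorithm.
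\end{itemize}

\paragraph{Related Work}
Rates in the smooth case are given by \citet{Ped} and \citet{GFPS}. For path differentiable contractions, \citet{BPV} prove that ITD converges, and obtain a linear rate under piecewise smoothness. That rate was sharpened by \citet{GPS}, whose work is the closest to ours and whose algorithms and error recursions we use. For proximal methods, \citet{Bert} and \citet{MO} obtain local rates after an active structure has been identified.

On the geometric side, \citet{BHS} and \citet{DDJ} use Verdier stratifications to compare subgradients near a stratum with the gradient along it, and \citet{Sch} studies limits of gradients in definable families. The fact that our pointwise constants are generically finite can also be obtained from Verdier stratifications. \citet{LS} and \citet{CS} use Lipschitz stratifications, which on compact sets and in polynomially bounded structures control such constants by the distance to smaller strata, up to a problem-dependent factor. Our tail bound is an effective, coefficient-free counterpart of those estimates. Our mean bound does not follow by integrating pointwise constants, since these need not be integrable. Bounding the variation of a definable function by counting its monotone pieces is a classical device, used for instance in the Yomdin--Gromov lemma \citep{BN}.

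The stochastic algorithms rely on two known ideas: iterate averaging \citep{PJ} and recursive variance reduction \citep{SARAH}. The latter was applied to fixed-point residuals by \citet{Mou}.

\section{Preliminaries}

\paragraph{Notation}
We use $\norm{\cdot}$ for the Euclidean and operator norms. For bounded sets of matrices, $\norm{\A}_{\sup}=\sup_{A\in\A}\norm A$, and $e(\A,\B)=\sup_{A\in\A}\inf_{B\in\B}\norm{A-B}$ is the \emph{excess}. Points are identified with singletons. For a set $\A$ of block matrices $A=[A_1,A_2]$, we let $\A_1,\A_2$ be the sets of blocks and put $\A(\X)=\{A_1X+A_2: A\in\A,\ X\in\X\}$. The excess satisfies the triangle inequality, and the definitions give
\begin{equation}\label{eq:excess}
e(\A(\X),\A(\X'))\le\norm{\A_1}_{\sup}\,e(\X,\X'),\qquad
e(\A(\X),\B(\X))\le(1+\norm{\X}_{\sup})\,e(\A,\B).
\end{equation}
For a random $Z$ we set $\Ln Z=(\EE\norm Z^2)^{1/2}$. Variances of matrices refer to the Frobenius norm.

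A \emph{cube} $Q\subset\R^m$ is open and axis-parallel, and $\delta$ always denotes its side. The symbols $\EE_Q$ and $\PP_Q$ refer to $\lambda$ uniform on $Q$. They are outer expectations and probabilities where measurability in $\lambda$ is not assumed. The letter $c$ denotes absolute constants.

\emph{Definable} refers to a fixed, arbitrary o-minimal structure on the real field (Appendix~\ref{app:def}). A semialgebraic set has \emph{size} at most $\nu\ge2$ if it is a Boolean combination of sign conditions on at most $\nu$ polynomials of degree at most $\nu$. The coefficients are unrestricted. The size of a map is that of its graph.

\subsection{Conservative Derivatives}

\begin{definition}[\citealp{BP}]
Let $F$ be locally Lipschitz on an open set. A locally bounded set-valued map $D_F$ with closed graph and nonempty values is a \emph{conservative derivative} of $F$ if, for every absolutely continuous curve $\gamma$ and almost every $s$,
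\[
\tfrac{d}{ds}F(\gamma(s))=V\dot\gamma(s)\qquad\text{for all }V\in D_F(\gamma(s)).
\]
We call $(F,D_F)$ a \emph{definable pair} if, in addition, both maps are definable.
\end{definition}

A definable locally Lipschitz map forms a definable pair with its Clarke Jacobian, and the chain rule preserves definable pairs \citep{BP}. For $F=F(u,\lambda)$ we write $D_{F,1}$ and $D_{F,2}$ for the two blocks.

\subsection{Tame Moduli}

The following notion will take the place of Lipschitz smoothness.

\begin{definition}\label{def:tame}
Let $O\subset\R^m$ be open, and let $\mu_\lambda\colon[0,\infty)\to[0,\infty]$ be nondecreasing for each $\lambda\in O$. The \emph{slope} of $\mu$ is $H_\lambda[\mu]=\sup_{r>0}\mu_\lambda(r)/r$. We call $\mu$ \emph{$N$-tame} if its slope is finite outside a definable set of dimension less than $m$, and
\begin{equation}\label{eq:mean}
\EE_Q[\mu_\lambda(r)]\le Nr/\delta\qquad\text{for all cubes }Q\subset O\text{ and all }r>0.
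\end{equation}
We call it \emph{strongly $N$-tame} if moreover
\begin{equation}\label{eq:tail}
\PP_Q(H_\lambda[\mu]>\tau)\le N/(\delta\tau)\qquad\text{for all cubes }Q\subset O\text{ and all }\tau>0.
\end{equation}
\end{definition}

\begin{definition}\label{def:contr}
A definable set $\Z\subset\R^m\times\R^\ell\times\R^{d\times m}$ is \emph{controlled} if
\begin{enumerate}[(i)]
\item $\Z_\lambda(r)=\{(x,Y):(\lambda,x,Y)\in\Z,\ \norm x_\infty\le r\}$ is compact for all $\lambda$ and $r$;
\item every $C^1$ curve $s\mapsto(\lambda,x,Y)$ in $\Z$ satisfies $\norm{Y\dot\lambda}\le\norm{\dot x}_1$ almost everywhere.
\end{enumerate}
Its modulus is $\mu_\lambda(r)=\max\{\norm Y:(x,Y)\in\Z_\lambda(r)\}$, with $\max\emptyset=0$.
\end{definition}

In our applications $x$ is an error in the solution and $Y$ an error in the derivative. The next lemma is our main tool. It is proved in Appendix~\ref{app:aux}.

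\begin{lemma}\label{lm:key}
The modulus of a controlled set $\Z$ is $N$-tame for some $N$, and one $N$ serves all controlled members of a definable family. If $\Z$ is semialgebraic of size at most $\nu$, the modulus is strongly $N$-tame with $\log N\le(d+m+\ell)^c\log\nu$.
\end{lemma}

\section{Differentiating a Definable Fixed Point}

\paragraph{Instances}
The proximal gradient map of a composite problem with a strongly convex smooth part is a contraction of the form \eqref{eq:comp}, for a suitable step size. For the elastic net it is piecewise smooth. For semidefinite constraints or nuclear norm penalties it is not, in general. Indeed, a continuous selection of finitely many $C^1$ maps has finitely many limiting Jacobians at each point, whereas the projection onto the cone of $2\times2$ positive semidefinite matrices has a continuum of them at the origin. These proximity operators are nevertheless semialgebraic.

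\paragraph{Main assumptions}
From now on $O\subset\R^m$ is open and definable.

\begin{assumption}\label{ass:main}
$(\Phi,D_\Phi)$ is a definable pair with $\Phi\colon\R^d\times O\to\R^d$, and $\norm{D_{\Phi,1}(u,\lambda)}_{\sup}\le q$ for all $(u,\lambda)$, where $0<q<1$.
\end{assumption}

Integration along segments shows that $\Phi(\cdot,\lambda)$ is a $q$-contraction. The solution map $w$ is definable. It is locally Lipschitz because $\norm{w(\lambda)-w(\lambda')}\le\kappa\norm{\Phi(w(\lambda),\lambda)-\Phi(w(\lambda),\lambda')}$. By Theorem~1 of \citet{BPV}, there is a unique nonempty compact set $\Dfix(\lambda)$ with
\[
\Dfix(\lambda)=D_\Phi(w(\lambda),\lambda)\big(\Dfix(\lambda)\big).
\]
Iterating a single matrix shows that it contains
\[
\Dimp(\lambda)=\{(I-A_1)^{-1}A_2:A\in D_\Phi(w(\lambda),\lambda)\}.
\]
We set $W_\lambda=\norm{\Dfix(\lambda)}_{\sup}$ and $B_\lambda=\norm{D_{\Phi,2}(w(\lambda),\lambda)}_{\sup}$. Then $W_\lambda\le qW_\lambda+B_\lambda$, that is, $W_\lambda\le\kappa B_\lambda$.

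The Jacobians of $\Phi$ at $u$ and at $w(\lambda)$ may be far apart. What matters is only how they act on the derivative of the solution, so we define
\begin{equation}\label{eq:omega}
\omega_\lambda(r)=\sup_{\norm{u-w(\lambda)}\le r}e\Big(D_\Phi(u,\lambda)\big(\Dfix(\lambda)\big),\,\Dfix(\lambda)\Big),\qquad H_\lambda=H_\lambda[\omega].
\end{equation}
Note that $\omega_\lambda(0)=0$.

\begin{lemma}\label{lm:omega}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[(i)]
\item $\omega$ is $N$-tame for some $N$. In a definable family of pairs, one $N$ serves all members that satisfy the assumption, whatever their value of $q$.
\item If $\Phi$ and $D_\Phi$ are semialgebraic of size at most $\nu$, then $\omega$ is strongly $N$-tame with $\log N\le(d+m)^c\log\nu$.
\item Suppose that $D_\Phi(u,\lambda)\subset\co\{\Phi_i':\Phi_i(u,\lambda)=\Phi(u,\lambda)\}$ everywhere, for affine maps $\Phi_1,\dots,\Phi_P$ with $\norm{\partial_1\Phi_i}\le q$. Then $\omega$ is strongly $4mP^2$-tame.
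\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:aux}. By (i), for a given definable model and given dimensions, $N$ does not depend on the values of the training data, on the step size or on $\kappa$. Part (iii) applies, with $P\le2^n$, to the Clarke Jacobian of any contraction built from affine operations and $n$ ReLUs or absolute values.

\section{Deterministic Iterative and Implicit Differentiation}\label{se:det}

We study the two set-valued schemes of \citet{GPS}. The bounds therefore cover every way of selecting Jacobians in an implementation.

\paragraph{Iterative Differentiation (ITD)}
Starting from any $w_0(\lambda)$ and $D_{w_0}(\lambda)=\{0\}$, set
\[
w_t(\lambda)=\Phi(w_{t-1}(\lambda),\lambda),\qquad D_{w_t}(\lambda)=D_\Phi(w_{t-1}(\lambda),\lambda)\big(D_{w_{t-1}}(\lambda)\big).
\]
The error is $\err_t(\lambda)=e(D_{w_t}(\lambda),\Dfix(\lambda))$.

\paragraph{Approximate Implicit Differentiation (AID-FP)}
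Let $w_t(\lambda)$ be the output of any solver. It need not be continuous or definable in $\lambda$. Starting from $D^0_{w_t}(\lambda)=\{0\}$, set
\[
D^k_{w_t}(\lambda)=D_\Phi(w_t(\lambda),\lambda)\big(D^{k-1}_{w_t}(\lambda)\big).
\]
The error is $\err^k_t(\lambda)=e(D^k_{w_t}(\lambda),\Dfix(\lambda))$.

\paragraph{Convergence Guarantees}
Let $\Delta_t=\norm{w_t(\lambda)-w(\lambda)}$ and $\kappa_k=(1-q^k)/(1-q)$. The following theorem is proved in Appendix~\ref{app:det}.

\begin{theorem}[ITD and AID-FP Rates without Smooth Pieces]\label{th:det}
Let Assumption~\ref{ass:main} hold, let $N$ be given by Lemma~\ref{lm:omega}, let $Q\subset O$ be a cube, and let $t,k\ge1$.
\begin{enumerate}[(i)]
\item For every $\lambda\in O$,
\begin{equation}\label{eq:point}
\err_t(\lambda)\le W_\lambda q^t+\sum_{i=0}^{t-1}q^{t-1-i}\omega_\lambda(\Delta_i),\qquad
\err_t^k(\lambda)\le W_\lambda q^k+\kappa_k\,\omega_\lambda(\Delta_t).
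\end{equation}
Outside a definable set of dimension less than $m$, we have $H_\lambda<\infty$ and
\begin{equation}\label{eq:lin}
\err_t(\lambda)\le W_\lambda q^t+H_\lambda\Delta_0\,tq^{t-1},\qquad
\err_t^k(\lambda)\le W_\lambda q^k+\kappa_kH_\lambda\Delta_t.
\end{equation}
\item If $\Delta_0\le r$ on $Q$ (for ITD), or $\Delta_t\le r$ on $Q$ (for AID-FP), then
\begin{equation}\label{eq:avg}
\EE_Q[\err_t]\le\EE_Q[W_\lambda]\,q^t+\frac N\delta\,r\,tq^{t-1},\qquad
\EE_Q[\err_t^k]\le\EE_Q[W_\lambda]\,q^k+\frac N\delta\,\kappa_k\,r.
\end{equation}
\item In cases (ii) and (iii) of Lemma~\ref{lm:omega}, for each $p\in(0,1)$ there is a subset of $Q$ of probability at least $1-p$ on which \eqref{eq:lin} holds with $N/(p\delta)$ in place of $H_\lambda$, simultaneously for all $t$, $k$, starting points and solvers.
\item If $\Phi$ and $D_\Phi$ are semialgebraic, then for every $\lambda\in O$ there is $\theta\in(0,1)$ such that $\err_t(\lambda)=O(q^{\theta t})$ and, for bounded $\Delta_t$, $\err^k_t(\lambda)=O(q^k+\Delta_t^\theta)$.
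\end{enumerate}
\end{theorem}

To compare with \citet{GPS}, suppose that $\Phi$ is piecewise $L$-smooth in their sense. Their Lemma~3.2 bounds $e(D_\Phi(u,\lambda),D_\Phi(w(\lambda),\lambda))$ by $(L+\frac{M_\lambda}{R_\lambda}\ind\{r>R_\lambda\})r$, where $r=\norm{u-w(\lambda)}$. By \eqref{eq:excess},
\[
\omega_\lambda(r)\le\kappa(B_\lambda+1)\Big(L+\frac{M_\lambda}{R_\lambda}\ind\{r>R_\lambda\}\Big)r.
\]
Substituting this in \eqref{eq:point} gives both bounds of their Theorem~4.1, at every $\lambda$ and with the same constants. Parts (ii) and (iii) replace the whole factor $\kappa(B_\lambda+1)(L+M_\lambda/R_\lambda)$ by $N/\delta$ or $N/(p\delta)$, so they add information even for piecewise affine maps.

The number $N$ can be large, but the running time involves only its logarithm. Let $W_\lambda\le W$ and $\Delta_0\le r$ on $Q$. Since $tq^{t-1}\le2\kappa q^{(t-1)/2}$, ITD reaches mean error $\epsilon$ after
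\begin{equation}\label{eq:iter}
O\Big(\kappa\log\Big(2+\frac{W+\kappa Nr/\delta}{\epsilon}\Big)\Big)
\end{equation}
iterations, and so does AID-FP on the same iterates with $k=t$. For a piecewise affine map with $n$ activations, nonsmoothness thus costs $O(\kappa(n+\log m))$ extra iterations, however close the solutions lie to the kinks. Section~\ref{se:lower} shows that order $\kappa n$ is necessary.

\section{Stochastic Implicit Differentiation}\label{se:stoch}

We turn to \eqref{eq:comp}. Given an approximate solution $u$ and a vector $y$, the goal is to approximate an element of $\Dimp(\lambda)^\top y$.

\begin{assumption}\label{ass:comp}
$(T,D_T)$ and $(G,D_G)$ are definable pairs with $T,G\colon\R^d\times O\to\R^d$. Everywhere, $\norm{D_{T,1}}_{\sup}\le q_T\le1$ and $\norm{D_{G,1}}_{\sup}\le q_G\le1$, with $q_Tq_G\le q\in(0,1)$.
\end{assumption}

Assumption~\ref{ass:main} then holds with
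\[
D_\Phi(u,\lambda)=\{[B_1C_1,\ B_1C_2+B_2]: B\in D_G(T(u,\lambda),\lambda),\ C\in D_T(u,\lambda)\}.
\]
We fix a measurable selection $G'$ of $D_G$.

\begin{assumption}\label{ass:var}
Each map $\hat T_x$ has a conservative derivative with a selection $\hat T'_x=[\partial_1\hat T_x,\partial_2\hat T_x]$. Both $\hat T$ and $\hat T'$ are jointly measurable. At the parameter $\lambda$ under consideration, for all $u\in\R^d$,
\begin{gather*}
\EE[\hat T_\xi(u,\lambda)]=T(u,\lambda),\qquad \EE[\hat T'_\xi(u,\lambda)]=:T'(u,\lambda)\in D_T(u,\lambda),\\
\Var[\hat T_\xi(w(\lambda),\lambda)]\le\sigma_0^2,\qquad
\Var[\partial_1\hat T_\xi(u,\lambda)]\le\sigma_1^2,\qquad
\Var[\partial_2\hat T_\xi(u,\lambda)]\le\sigma_2^2.
\end{gather*}
\end{assumption}

A stochastic method differentiates $G$ at an estimate $z$ of $T(u,\lambda)$. For $B\in D_G(z,\lambda)$ and $C\in D_T(u,\lambda)$ put
\[
X(B,C)=(I-B_1C_1)^{-1}(B_1C_2+B_2),\qquad R(u,z)=\norm{u-G(z,\lambda)}+\norm{z-T(u,\lambda)}.
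\]
Let $\Omega_\lambda(r)$ be the supremum of $e(X(B,C),\Dimp(\lambda))$ over all such $u,z,B,C$ with $\kappa R(u,z)\le r$. Again $\Omega_\lambda(0)=0$.

\begin{lemma}\label{lm:Omega}
Under Assumption~\ref{ass:comp}, $\Omega$ is $N$-tame, with one $N$ for a whole definable family of problems and all values of $q$. If $T,G,D_T,D_G$ are semialgebraic of size at most $\nu$, then $\Omega$ is strongly $N$-tame with $\log N\le(d+m)^c\log\nu$.
\end{lemma}

Recall that $\kappa R(u,z)$ is the usual a posteriori bound on $\norm{u-w(\lambda)}$. The lemma says that, in mean and up to the factor $N/\delta$, the same quantity bounds the error of the derivative. No further power of $\kappa$ is lost.

\paragraph{Algorithm and convergence guarantees}
Set
\[
\eta=(1+\kappa\sigma_1^2)^{-1},\qquad\chi=\kappa/\eta=\kappa+\kappa^2\sigma_1^2.
\]
The method below differs from NSID in that it uses the constant step size $\eta$ and averages the iterates. It draws $J+k$ i.i.d.\ copies $\xi'_1,\dots,\xi'_J,\xi_1,\dots,\xi_k$ of $\xi$, independent of $(u,y)$.

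\medskip
\noindent\textbf{Algorithm 1 (Averaged NSID).} Input: $u,y\in\R^d$ and $J,k\ge1$.
\begin{enumerate}[1.]
\item Compute $z=\frac1J\sum_j\hat T_{\xi'_j}(u,\lambda)$, $\ \bar C_2=\frac1J\sum_j\partial_2\hat T_{\xi'_j}(u,\lambda)$ and $B=G'(z,\lambda)$.
\item Set $v_0=0$ and, for $i=1,\dots,k$, $\ v_i=(1-\eta)v_{i-1}+\eta\big(\partial_1\hat T_{\xi_i}(u,\lambda)^\top B_1^\top v_{i-1}+y\big)$.
\item Return $\hat g=(B_1\bar C_2+B_2)^\top\bar v$, where $\bar v=\frac1k\sum_{i=0}^{k-1}v_i$.
\end{enumerate}
We denote its error by $\err=e(\hat g,\Dimp(\lambda)^\top y)$. The proofs for this section are in Appendix~\ref{app:stoch}.

\begin{theorem}\label{th:stoch}
Let Assumptions~\ref{ass:comp} and~\ref{ass:var} hold. Let $(u,y)$ be random, with $\EE[\norm y^2\mid u]\le b^2$ almost surely.
\begin{enumerate}[(i)]
\item Suppose that for some $L_T,L_G$ and all $u',z'\in\R^d$, writing $w=w(\lambda)$,
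\begin{equation}\label{eq:calm}
\begin{aligned}
e\big(D_T(u',\lambda),D_T(w,\lambda)\big)&\le L_T\norm{u'-w},\\
e\big(D_G(z',\lambda),D_G(T(w,\lambda),\lambda)\big)&\le L_G\norm{z'-T(w,\lambda)}.
\end{aligned}
\end{equation}
Then $\EE[\err^2]=b^2\,O\big(\kappa^4(k^{-1}+J^{-1}+\EE\norm{u-w}^2)\big)$. The hidden constant depends only on $L_T,L_G,\sigma_0,\sigma_1,\sigma_2,B_\lambda$ and $\norm{D_{T,2}(w,\lambda)}_{\sup}$.
\item Without assuming \eqref{eq:calm}, let $J\ge\chi$, $W_\lambda\le W$ and $\Ln{u-\Phi(u,\lambda)}\le\rho$, with $\rho>0$. Put $\bar r=3\rho+2\sigma_0/\sqrt J$. Then
\[
\Ln{\err}\le b\Big(\frac{2\kappa\sigma_2}{\sqrt J}+4W\sqrt{\frac\chi k}+4H_\lambda[\Omega]\,\kappa\bar r\Big).
\]
\item If the hypotheses of (ii) hold with the same constants for all $\lambda$ in a cube $Q\subset O$, and $N$ is given by Lemma~\ref{lm:Omega}, then
\[
\EE_Q\EE[\err]\le b\Big(\frac{2\kappa\sigma_2}{\sqrt J}+4W\sqrt{\frac\chi k}+\frac{8N}{\delta}\,\kappa\bar r\Big).
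\]
\end{enumerate}
\end{theorem}

For piecewise Lipschitz smooth $T$ and $G$, condition \eqref{eq:calm} holds at every $\lambda$ \citep[Lemma~D.1]{GPS}. Part (i) therefore improves the bound $O(\kappa^5/k+\kappa^4/J+\kappa^4\EE\norm{u-w}^2)$ of their Theorems~5.5 and~5.6. Parts (ii) and (iii) involve the residual of $u$ rather than its distance to the solution, and this also reduces the cost of the solver.

\begin{theorem}\label{th:samples}
Let Assumptions~\ref{ass:comp} and~\ref{ass:var} hold, let $W_\lambda\le W$, and suppose that a point with residual $\norm{u_0-\Phi(u_0,\lambda)}\le r_0$ is given. For $H,\epsilon>0$, the solver of Lemma~\ref{lm:solver} followed by Algorithm~1 can be run with
\begin{equation}\label{eq:samples}
O\Big(\frac{\kappa^2H^2\sigma_0^2+\chi W^2+\kappa^2\sigma_2^2}{\epsilon^2}+\chi\log\Big(2+\frac{\kappa Hr_0}{\epsilon}\Big)\Big)
\end{equation}
samples in total, with an absolute hidden constant, so that the following hold for $y$ as in Theorem~\ref{th:stoch}.
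\begin{enumerate}[(i)]
\item If $H_\lambda[\Omega]\le H$, then $\Ln\err\le b\epsilon$.
\item If the hypotheses hold uniformly on a cube $Q\subset O$ and $H\ge N/\delta$, then $\EE_Q\EE[\err]\le b\epsilon$.
\end{enumerate}
\end{theorem}

Since $W_\lambda\le\kappa B_\lambda$, $\chi=O(\kappa^2)$ and $N$ does not depend on $\kappa$, the leading term of \eqref{eq:samples} for $H=N/\delta$ is $O(\kappa^4\epsilon^{-2})$. For semialgebraic problems, the choice $H=N/(p\delta)$ gives the same order for the root mean square error at all but a fraction $p$ of the parameters in $Q$. The corresponding order in \citet{GPS} is $\kappa^{5+\alpha}\epsilon^{-2}$. The hidden constants are of different kinds: theirs involve smoothness and the distance to the kinks, and ours involve $N/\delta$.

\section{Application to Bilevel Optimization}

Consider the minimization of $f(\lambda)=E(w(\lambda),\lambda)$. Given an approximate solution $u$ and a set $\X$ of approximate Jacobians, such as the output of ITD or AID-FP, the approximate hypergradients form the set $D_E(u,\lambda)(\X)$.

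\begin{corollary}\label{cor:bilevel}
Let Assumption~\ref{ass:main} hold, and let $(E,D_E)$ be a real-valued definable pair on $\R^d\times O$ with $\norm{D_{E,1}}_{\sup}\le b$, where $b>0$. There is $N_E$, uniform over definable families, with the following property. If $\norm{u(\lambda)-w(\lambda)}\le r$ on a cube $Q\subset O$, then
\[
\EE_Q\Big[e\big(D_E(u(\lambda),\lambda)(\X(\lambda)),f'(\lambda)\big)\Big]
\le b\,\EE_Q\big[e(\X(\lambda),\Dfix(\lambda))\big]+\frac{bN_E}{\delta}\,r.
\]
\end{corollary}

The proof is in Appendix~\ref{app:bilevel}. The constants $N$ and $N_E$ do not depend on the position of the cube. Hence, if an outer method perturbs its current point uniformly within a cube of side $\delta$, the expected hypergradient error obeys the rates \eqref{eq:avg} wherever that point lies, including on a kink. We do not analyze an outer method here.

\section{Lower Bounds}\label{se:lower}

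We now test the bounds on instances that can be solved exactly. We take $m=1$, $O=\R$ and $Q=(0,1)$, and we use Clarke Jacobians. Define a sawtooth function with $n$ absolute values by
\[
s_0(\lambda)=\lambda,\qquad s_n(\lambda)=|s_{n-1}(\lambda)-2^{-n}|.
\]
By induction, $s_n$ has slope $\pm1$ and is uniformly distributed on $[0,2^{-n}]$ under $\PP_Q$. The proofs are in Appendix~\ref{app:lower}.

\paragraph{AID and ITD}
In the first three examples $w\equiv0$, and ITD starts from $w_0=1$.

\begin{theorem}\label{th:lowdet}
Let $t,k\ge1$.
\begin{enumerate}[(i)]
\item For $\Phi(u,\lambda)=\max\{0,qu-s_n(\lambda)\}$ we have $H_\lambda=q/s_n(\lambda)$ almost everywhere on $Q$, and
\[
\EE_Q[\omega_\lambda(r)]=\min\{1,2^nqr\},\qquad
\EE_Q[(\err_t)^p]=\kappa_t^p\min\{1,2^nq^t/\kappa_t\}\quad(p\ge1).
\]
AID-FP with input $w_t\equiv r$ has mean error $\kappa_k\min\{1,2^nqr\}$.
\item For $\Phi(u,\lambda)=q\frac{1+\mathrm i\lambda}{1-\mathrm i\lambda}u$ on $\mathbb C=\R^2$ we have $\err_t\ge tq^t$ on $Q$.
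\item There is a map satisfying Assumption~\ref{ass:main} in the log-exp structure for which, along the fixed-point iterates, $\err_t(0)$ and $\err_t^k(0)$ are at least $1/(4(1+t))$. For each rational $\theta\in(0,1)$ there is a semialgebraic one, with $q=3/4$, for which they are at least $2^{-\theta t}/4$.
\end{enumerate}
\end{theorem}

In (i), the best constant in \eqref{eq:mean} and \eqref{eq:tail} on $Q$ is $N=2^nq$. With this constant, the AID-FP bound in \eqref{eq:avg} is an equality for small $r$. The slope $H_\lambda$ is not integrable. The $L^p$ norm of the ITD error decays only like $q^{t/p}$, so the full rate is available only for $p=1$. Mean error $\epsilon<1$ requires $t\ge(\kappa-1)\log(2^n/\epsilon)$, which matches the dependence of \eqref{eq:iter} on $n$ and $\epsilon$. Part (ii) shows that averaging does not remove the factor $t$. Part (iii) shows that \eqref{eq:lin} cannot hold at every parameter.

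\paragraph{Stochastic Methods}
Let $d=1$ and $y=1$. We allow any randomized estimator $\hat g$ of $w'(\lambda)$ that knows $\lambda$ and $G$ and observes $K$ entire sample maps $\hat T_{\xi_1},\dots,\hat T_{\xi_K}$.

\begin{theorem}\label{th:lowstoch}
In each case below there are two semialgebraic problems, satisfying Assumptions~\ref{ass:comp} and~\ref{ass:var} on $Q$ and having the stated properties, such that every estimator obeys the stated bound on at least one of them.
\begin{enumerate}[(i)]
\item With $\sigma_1=\sigma_2=0$ and $\EE_Q[\Omega_\lambda(r)]\le2^{n+1}r$, for any $p\ge1$:
\[
\EE_Q\EE|\hat g-w'|^p\ge\tfrac12(\kappa/2)^p\min\{1,2^n\sigma_0/\sqrt K\}.
\]
\item With $\sigma_1=1$, $\sigma_2=0$, $B_\lambda=1$ and $\Omega\equiv0$, if $q\ge1/2$ and $K\ge\kappa^2$:
$\ \EE_Q\EE|\hat g-w'|\ge\kappa^2/(8\sqrt K)$.
\item With $\sigma_1=0$ and $\Omega\equiv0$: $\ \EE_Q\EE|\hat g-w'|\ge\kappa\sigma_2/(4\sqrt K)$.
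\end{enumerate}
The bounds in (ii) and (iii) also hold at each fixed $\lambda$, without averaging.
\end{theorem}

The three cases match the three terms of order $\epsilon^{-2}$ in \eqref{eq:samples} up to absolute constants. In particular, the order $\kappa^4\epsilon^{-2}$ is optimal, and no algorithm avoids the factor $N$. Case (i) with $p=2$ also shows that the mean square rate $1/K$ cannot hold on average over $\lambda$ with a constant that is uniform over a definable family.

\section{Conclusions}

Definability alone gives ITD and AID-FP the rates of the smooth case, at generic parameters and in mean, and the mean bounds do not deteriorate near kinks. The same argument, applied to residuals, gives a stochastic method whose leading sample complexity is optimal. The price is an exceptional set of parameters and a constant that can be exponential in the size of the model, and both are necessary in general. We leave open whether this constant is polynomial for particular convex models such as the elastic net.

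\appendix
\begin{center}{\Large\bf Appendices}\end{center}

Appendix~\ref{app:def} lists the facts from tame geometry that we use, and Appendix~\ref{app:aux} proves Lemmas~\ref{lm:key} and~\ref{lm:omega}. Appendices~\ref{app:det} to~\ref{app:lower} contain the proofs for Sections~\ref{se:det} to~\ref{se:lower}, in order.

\section{Definable Sets and Mappings}\label{app:def}

An o-minimal structure is a class of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\R$ are finite unions of points and intervals. Any set described by a first-order formula in definable sets is definable. A \emph{definable family} is the collection of fibers of one definable set. We use the following standard results \citep{vdD}.
\begin{enumerate}[(D1)]
\item A definable function of one variable is $C^1$ outside a finite subset of its domain. It has one-sided limits in $[-\infty,\infty]$, also at infinity.
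\item A definable set-valued map with nonempty values has a definable selection.
\item The number of connected components is bounded in a definable family.
\item A definable subset of $\R^m$ is Borel. It is null if and only if its dimension is less than $m$.
\end{enumerate}
For semialgebraic sets we also use Puiseux expansions and effective quantifier elimination; for the latter see \citet[Theorem~14.16]{BPR}.
\begin{enumerate}[(S1)]
\item A semialgebraic function that tends to $0$ as $r\downarrow0$ is $O(r^\theta)$ for some $\theta\in(0,1)$.
\item If $S\subset\R^n$, $n\ge2$, has size at most $\nu$, its projection onto any coordinate subspace has size at most $\nu^{n^c}$.
\end{enumerate}
A bound of the form in (S2) survives an absolute number of Boolean operations and quantifications over blocks of variables, with a larger $c$. Derivatives and lexicographic maxima are described by such formulas. Finally, a subset of $\R$ of size at most $\nu$ has at most $\nu^2+1$ components.

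\section{Auxiliary Lemmas}\label{app:aux}

We first bound logarithmic derivatives. Qualitative estimates of this kind go back to \citet{Par}. We include a proof in order to control the constant.

\begin{lemma}\label{lm:log}
Let $\varphi$ be a real semialgebraic function of size at most $\nu$ on a subset of $\R$, and let $\tau>0$. The set $U$ of points at which $\varphi$ is differentiable and $|\varphi'|\ge\tau|\varphi|>0$ has measure at most $\nu^c/\tau$.
\end{lemma}

\begin{proof}
The graph of $\varphi$ has empty interior, so it lies in the zero set of the product of the nonzero polynomials that describe it. Thus $\sum_{i\in I}a_i(s)\varphi(s)^i=0$, where $I\subset\{0,\dots,D\}$ is nonempty, $D=\nu^2$, and the $a_i$ are nonzero polynomials of degree at most $D$.

Remove from $U$ the points within distance $4D/\tau$ of the real part of a complex root of some $a_i$. This removes measure at most $8D^2(D+1)/\tau$. On the remaining set $U'$, factoring $a_i$ shows that $a_i\ne0$ and $|a_i'/a_i|\le\tau/4$.

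At a point of $U'$ the terms $a_i\varphi^i$ are nonzero and sum to zero. The largest in absolute value is therefore at most $D$ times the second largest. Hence $U'$ is covered by the sets
\[
U_{il}=\{s\in U':0\le\psi_{il}(s)\le\log D\},\qquad\psi_{il}=\log\big|a_i\varphi^i/(a_l\varphi^l)\big|,\qquad i\ne l.
\]
On $U'$ we have $|\psi_{il}'|\ge|i-l|\tau-\tau/2\ge\tau/2$. By the mean value theorem, each component of $U_{il}$ has length at most $2\log D/\tau$. The set $U_{il}$ is semialgebraic, and by (S2) it has at most $\nu^c$ components. Summing over the at most $D(D+1)$ pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
\emph{A worst-case curve.} Fix a coordinate vector $\ej$, a line $\lambda(s)=\lambda^0+s\ej$, and numbers $r>0$ and $\tau\ge0$. The set
\[
\mathcal K(s)=\big\{(\norm{Y\ej},x):(x,Y)\in\Z_{\lambda(s)}(r),\ \norm{Y\ej}\ge\tau\norm x_\infty\big\}
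\]
is compact. Let $S$ be the set of $s$ for which it has an element with positive first coordinate. For $s\in S$, let $(a(s),x(s))$ be the lexicographically largest element of $\mathcal K(s)$. By (D2) there is a definable $Y(s)$ with $(\lambda(s),x(s),Y(s))\in\Z$ and $\norm{Y(s)\ej}=a(s)$. By (D1) this curve is $C^1$ outside a finite set. Since $\Z$ is controlled,
\begin{equation}\label{eq:speed}
a(s)\le\sum_{i=1}^\ell|\dot x_i(s)|\qquad\text{for almost every }s\in S.
\end{equation}

\emph{The mean bound.} By (D3), the sets $\{\dot x_i>0\}$ and $\{\dot x_i<0\}$ together have at most $n_0$ components, where $n_0$ is independent of $i,j,\lambda^0,r,\tau$. It is also independent of $\Z$ when $\Z$ ranges over a definable family. On each component $x_i$ is monotone with values in $[-r,r]$. Therefore $\int_S|\dot x_i|\le2n_0r$, and \eqref{eq:speed} gives $\int_Sa\le2\ell n_0r$.

Take $\tau=0$ and let $\mu^j_\lambda(r)=\max\{\norm{Y\ej}:(x,Y)\in\Z_\lambda(r)\}$. Along the line, this function equals $a$ on $S$ and vanishes elsewhere. By Fubini's theorem, $\EE_Q[\mu^j_\lambda(r)]\le2\ell n_0r/\delta$. Since $\mu\le\sum_j\mu^j$, we obtain \eqref{eq:mean} with $N=2m\ell n_0$.

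\emph{Finiteness of the slope.} By (D1), $\mu_\lambda(r)/r$ has limits in $[0,\infty]$ as $r\to0$ and as $r\to\infty$. By Fatou's lemma and \eqref{eq:mean}, both are finite for almost every $\lambda$. Since $\mu_\lambda$ is finite and nondecreasing, $H_\lambda[\mu]<\infty$ at such $\lambda$. The set where the slope is infinite is definable and null, so (D4) applies.

\emph{The tail bound.} Let $\Z$ have size at most $\nu$. The graphs of the $x_i$ and the sets $\{\pm\dot x_i>0\}$ are described from $\Z$ with an absolute number of quantifier blocks. The choice of $Y(s)$ does not enter these descriptions, and $\lambda^0,r,\tau$ enter only as coefficients. By (S2), their sizes and $n_0$ are bounded by a number $\nu_1$ with $\log\nu_1\le(d+m+\ell)^c\log\nu$.

Now take $\tau>0$. On $S$ we have $a>0$ and $a\ge\tau\norm x_\infty$. By \eqref{eq:speed}, for almost every $s\in S$ some $i$ satisfies $\dot x_i\ne0$ and $|\dot x_i|\ge(\tau/\ell)|x_i|$. Zeros of $x_i$ at which $\dot x_i\neq0$ are isolated. Lemma~\ref{lm:log} thus bounds the measure of $S$ by $\ell^2\nu_1^c/\tau$. The sets $S$ increase with $r$, so the same bound holds for their union.

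If $H_\lambda[\mu]>m\tau$, there are $r$, $j$ and $(x,Y)\in\Z_\lambda(r)$ with $\norm{Y\ej}>\tau r\ge\tau\norm x_\infty$. So $\lambda$ belongs to that union on the line through $\lambda$ in direction $\ej$. Fubini's theorem gives $\PP_Q(H_\lambda[\mu]>m\tau)\le m\ell^2\nu_1^c/(\delta\tau)$. This is \eqref{eq:tail} with $N=m^2\ell^2\nu_1^c$. We take the larger of the two values of $N$.
\end{proof}

Let $\Oreg$ be the definable set of those $\lambda\in O$ at which $w$ is differentiable and $A_1w'(\lambda)+A_2=w'(\lambda)$ for all $A\in D_\Phi(w(\lambda),\lambda)$.

\begin{lemma}\label{lm:reg}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}[(i)]
\item $O\setminus\Oreg$ has dimension less than $m$, and $\Dfix=\Dimp=\{w'\}$ on $\Oreg$.
\item Let $(F,D_F)$ be a definable pair on $\R^d\times O$ with $\norm{D_{F,1}}_{\sup}\le1$, and let $\phi(\lambda)=F(w(\lambda),\lambda)$. The set of triples
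\[
\Big(\lambda,\ \big(u-w(\lambda),\,F(u,\lambda)-\phi(\lambda)\big),\ A_1w'(\lambda)+A_2-\phi'(\lambda)\Big),
\]
where $\lambda\in\Oreg$, $\phi$ is differentiable at $\lambda$, $u\in\R^d$ and $A\in D_F(u,\lambda)$, is controlled.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $w$ is differentiable almost everywhere. Apply conservativity to $s\mapsto(w(\lambda^0+s\ej),\lambda^0+s\ej)$ and use \eqref{eq:fp}. By Fubini's theorem, for almost every $\lambda$ we get $(A_1w'+A_2-w')\ej=0$ for all $j$ and all $A\in D_\Phi(w(\lambda),\lambda)$. So $O\setminus\Oreg$ is null, and (D4) applies. On $\Oreg$, the set $\{w'\}$ solves the equation that characterizes $\Dfix$, and $\Dimp$ is a nonempty subset of it.

(ii) The set is definable. Compactness follows because $D_F$ is locally bounded and has closed graph. Consider a $C^1$ curve $(\lambda,(h,g),Y)$ in the set. The curve $u=w(\lambda)+h$ is locally Lipschitz, with $\dot u=w'\dot\lambda+\dot h$. For almost every $s$ and \emph{all} $A\in D_F(u,\lambda)$,
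\[
\dot g=A_1(w'\dot\lambda+\dot h)+A_2\dot\lambda-\phi'\dot\lambda.
\]
At each such $s$, choose a matrix $A$ that produces $Y(s)$. Then $Y\dot\lambda=\dot g-A_1\dot h$, so $\norm{Y\dot\lambda}\le\norm{\dot g}+\norm{\dot h}\le\norm{(\dot h,\dot g)}_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:omega}]
(i), (ii). Apply Lemma~\ref{lm:reg}(ii) with $F=\Phi$, so that $\phi=w$, and let $\mu$ be the modulus of the resulting set. If $\norm{u-w(\lambda)}\le r$, then also $\norm{\Phi(u,\lambda)-w(\lambda)}\le r$. Hence $\omega_\lambda\le\mu_\lambda$ on $\Oreg$. The set is described from $\Phi$ and $D_\Phi$ by one formula with an absolute number of quantifier blocks and polynomially many variables. Lemma~\ref{lm:key} and (S2) give both claims.

(iii) Let $w^l(\lambda)$ be the fixed point of $\Phi_l(\cdot,\lambda)$, which is affine in $\lambda$. For each $\lambda$ we have $w(\lambda)=w^l(\lambda)$ for some $l$. Take $\lambda\in\Oreg$ outside the null set where two distinct maps among the $w^l$ agree. By continuity, $w=w^l$ near $\lambda$ for some $l$.

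Define the affine maps $g_{il}(\lambda)=\Phi_i(w^l(\lambda),\lambda)-w^l(\lambda)$. If $\norm{u-w(\lambda)}\le r$ and $\Phi_i(u,\lambda)=\Phi(u,\lambda)$, then
\[
\norm{g_{il}(\lambda)}\le\norm{\Phi_i(w(\lambda),\lambda)-\Phi_i(u,\lambda)}+\norm{\Phi(u,\lambda)-w(\lambda)}\le2r,
\]
and $\partial_1\Phi_i\,w'+\partial_2\Phi_i-w'=g_{il}'$. By convexity of the norm,
\[
\omega_\lambda(r)\le\max_{i,l}\ \norm{g_{il}'}\,\ind\{\norm{g_{il}(\lambda)}\le2r\}.
\]
A nonconstant affine map $g$ has a column with $\norm{g'\ej}\ge\norm{g'}/m$. Integrating along that direction gives $\PP_Q(\norm g\le a)\le2ma/(\delta\norm{g'})$. Taking $a=2r$ and summing over $i,l$ proves \eqref{eq:mean} with $N=4mP^2$. If $H_\lambda>\tau$, then $\norm{g_{il}(\lambda)}\le2\norm{g_{il}'}/\tau$ for some nonconstant $g_{il}$. The same estimate then proves \eqref{eq:tail}.
\end{proof}

\section{Iterative and Implicit Differentiation}\label{app:det}

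\begin{proof}[Proof of Theorem~\ref{th:det}]
For any $u$ and any bounded $\X$, the triangle inequality through $D_\Phi(u,\lambda)(\Dfix(\lambda))$, together with \eqref{eq:excess} and \eqref{eq:omega}, gives
\[
e\big(D_\Phi(u,\lambda)(\X),\Dfix(\lambda)\big)\le q\,e(\X,\Dfix(\lambda))+\omega_\lambda(\norm{u-w(\lambda)}).
\]
Both schemes start with error at most $W_\lambda$. Iterating with $u=w_i(\lambda)$ for ITD, and with $u=w_t(\lambda)$ for AID-FP, proves \eqref{eq:point}. For ITD we have $\Delta_i\le q^i\Delta_0$. Thus \eqref{eq:lin} follows from $\omega_\lambda(r)\le H_\lambda r$ and Lemma~\ref{lm:omega}.

For (ii), monotonicity gives $\omega_\lambda(\Delta_i)\le\omega_\lambda(q^ir)$ for ITD and $\omega_\lambda(\Delta_t)\le\omega_\lambda(r)$ for AID-FP. Average \eqref{eq:point} and apply \eqref{eq:mean} to each term. Part (iii) is \eqref{eq:tail} with $\tau=N/(p\delta)$.

For (iv), fix $\lambda$ and let $\gamma(r)=\sup_{\norm{u-w(\lambda)}\le r}e(D_\Phi(u,\lambda),D_\Phi(w(\lambda),\lambda))$. This function is semialgebraic, finite and nondecreasing. It tends to $0$ with $r$, because $D_\Phi$ is locally bounded with closed graph. By \eqref{eq:excess} and (S1), $\omega_\lambda(r)\le(1+W_\lambda)\gamma(r)=O(r^\theta)$ on bounded intervals. Insert this in \eqref{eq:point} and use $\sum_{i<t}q^{t-1-i}q^{\theta i}=O(q^{\theta t})$.
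\end{proof}

\section{Stochastic Implicit Differentiation}\label{app:stoch}

\begin{proof}[Proof of Lemma~\ref{lm:Omega}]
Write $h=u-w(\lambda)$, $g_1=u-G(z,\lambda)$ and $g_2=z-T(u,\lambda)$. Let $\Z$ consist of the triples
\[
\big(\lambda,\ (h,\kappa g_1,\kappa g_2),\ X(B,C)-w'(\lambda)\big),
\]
where $\lambda\in\Oreg$, $u,z\in\R^d$, $B\in D_G(z,\lambda)$ and $C\in D_T(u,\lambda)$. For fixed $\lambda$, a bound on the middle component confines $(u,z,B,C)$ to a compact set. So the sets $\Z_\lambda(r)$ are compact.

Along a $C^1$ curve in $\Z$, the curves $u=w(\lambda)+h$ and $z=T(u,\lambda)+g_2$ are locally Lipschitz. For almost every $s$ and all admissible $B,C$,
\[
\dot u=B_1\dot z+B_2\dot\lambda+\dot g_1,\qquad\dot z=C_1\dot u+C_2\dot\lambda+\dot g_2.
\]
Eliminating $\dot z$ and using $\dot u=w'\dot\lambda+\dot h$ gives
\[
(X(B,C)-w')\dot\lambda=\dot h-(I-B_1C_1)^{-1}(\dot g_1+B_1\dot g_2).
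\]
The right side has norm at most $\norm{\dot h}+\kappa\norm{\dot g_1}+\kappa\norm{\dot g_2}$. Hence $\Z$ is controlled.

Since $\norm h\le\kappa\norm{u-\Phi(u,\lambda)}\le\kappa R(u,z)$, the modulus of $\Z$ dominates $\Omega_\lambda$ on $\Oreg$. We conclude by Lemma~\ref{lm:key} and (S2), treating $\kappa$ as one more parameter of the family.
\end{proof}

In the rest of this appendix we omit $\lambda$ when it is fixed. Conservativity along the segment from $u$ to $u'$ gives
\[
(\hat T_\xi-T)(u')-(\hat T_\xi-T)(u)=\int_0^1(\partial_1\hat T_\xi-\partial_1T)\big(u+s(u'-u)\big)\,(u'-u)\,ds,
\]
where $\partial_1T$ is the first block of $T'$. By Jensen's inequality and Assumption~\ref{ass:var}, for deterministic $u$ and $u'$,
\begin{equation}\label{eq:var}
\Var[\hat T_\xi(u')-\hat T_\xi(u)]\le\sigma_1^2\norm{u'-u}^2,\qquad
\Var[\hat T_\xi(u)]^{1/2}\le\sigma_0+\sigma_1\norm{u-w}.
\end{equation}

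The gain in $\kappa$ comes from bounding the residual of the linear system instead of the error in its solution.

\begin{lemma}[Linear system residual]\label{lm:linsys}
In Algorithm~1, condition on $u$, $y$ and the samples $\xi'_j$. Let $C=T'(u)$, $A_1=B_1C_1$ and $\zeta=(I-A_1^\top)\bar v-y$. Then
\[
\Ln{\bar v}\le2\kappa\norm y,\qquad\Ln\zeta\le\min\{3,4\sqrt{\chi/k}\}\,\norm y.
\]
\end{lemma}

\begin{proof}
Write $v_i=M_iv_{i-1}+\eta y$, where $M_i$ is independent of $v_{i-1}$ and $\norm{\EE M_i}\le1-\eta/\kappa=1-1/\chi$. We have $\eta^2\sigma_1^2=(1-\eta)/\chi$ and $1/\chi\le\eta$. Thus, for fixed $v$,
\[
\EE\norm{M_iv}^2\le\Big(\big(1-\tfrac1\chi\big)^2+\tfrac{1-\eta}\chi\Big)\norm v^2\le\big(1-\tfrac1\chi\big)\norm v^2\le\big(1-\tfrac1{2\chi}\big)^2\norm v^2.
\]
Hence $\Ln{v_i}\le(1-\frac1{2\chi})\Ln{v_{i-1}}+\eta\norm y$. It follows that $\Ln{v_i}\le V\norm y$ for $i\le k$, where $V=\min\{2\kappa,\eta k\}$. This proves the first bound.

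The vectors $n_i=(\partial_1\hat T_{\xi_i}(u)-C_1)^\top B_1^\top v_{i-1}$ are martingale differences with $\Ln{n_i}\le\sigma_1V\norm y$. Summing $v_i-v_{i-1}=\eta(y-(I-A_1^\top)v_{i-1}+n_i)$ over $i$ yields
\[
\zeta=\frac1k\sum_{i=1}^kn_i-\frac{v_k}{\eta k},\qquad\text{so}\qquad
\Ln\zeta\le\Big(\frac{\sigma_1V}{\sqrt k}+\frac V{\eta k}\Big)\norm y.
\]
Let $a=2\chi/k$. Then $V/(\eta k)=\min\{a,1\}$. Since $\sigma_1^2\le1/(\eta\kappa)$, we also have $\sigma_1V/\sqrt k\le\sqrt2\min\{\sqrt a,1/\sqrt a\}$. The sum is at most $(1+\sqrt2)\min\{1,\sqrt a\}$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stoch}]
Keep the notation of Lemma~\ref{lm:linsys}. Let $X=X(B,C)$, and let $X^*$ be a nearest point to $X$ in the compact set $\Dimp(\lambda)$. Since $B_1C_2+B_2=(I-A_1)X$,
\[
\hat g-X^{*\top}y=(\bar C_2-C_2)^\top B_1^\top\bar v+X^{*\top}\zeta+(X-X^*)^\top(y+\zeta).
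\]
By Lemma~\ref{lm:linsys}, the conditional $L^2$ norm of $\err$ is at most $\norm y\,U$, where
\[
U=2\kappa\norm{\bar C_2-C_2}+4W_\lambda\sqrt{\chi/k}+4\,e(X,\Dimp(\lambda)).
\]
The variable $U$ depends only on $u$ and the $\xi'_j$, so it is independent of $y$ given $u$. Moreover $\Ln{\bar C_2-C_2}\le\sigma_2/\sqrt J$. For $p\in\{1,2\}$ we obtain
\begin{equation}\label{eq:master}
\norm{\err}_{L^p}\le b\norm U_{L^p}\le b\Big(\frac{2\kappa\sigma_2}{\sqrt J}+4W_\lambda\sqrt{\frac\chi k}+4\,\norm{e(X,\Dimp(\lambda))}_{L^p}\Big).
\end{equation}
By \eqref{eq:var} we also have
\begin{equation}\label{eq:z}
\Ln{z-T(u)}\le(\sigma_0+\sigma_1\Ln{u-w})/\sqrt J.
\end{equation}

(i) Let $B^\circ\in D_G(T(w))$ and $C^\circ\in D_T(w)$ be nearest to $B$ and $C$. Put $X^\circ=X(B^\circ,C^\circ)\in\Dimp(\lambda)$ and $Z^\circ=C_1^\circ X^\circ+C_2^\circ$. Both have norm $O(\kappa)$, and $X^\circ=B_1^\circ Z^\circ+B_2^\circ$. Therefore
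\[
(I-A_1)(X-X^\circ)=B_1\big((C_1-C_1^\circ)X^\circ+C_2-C_2^\circ\big)+(B_1-B_1^\circ)Z^\circ+B_2-B_2^\circ.
\]
By \eqref{eq:calm} and $\norm{z-T(w)}\le\norm{z-T(u)}+\norm{u-w}$, this gives
\[
\norm{X-X^\circ}=O(\kappa^2)\big(\norm{u-w}+\norm{z-T(u)}\big).
\]
Insert this and \eqref{eq:z} in \eqref{eq:master} with $p=2$, and use $W_\lambda^2\chi=O(\kappa^4)$.

(ii) We have $\Ln{u-w}\le\kappa\rho$ and $J\ge\kappa^2\sigma_1^2$. So \eqref{eq:z} gives $\Ln{z-T(u)}\le\sigma_0/\sqrt J+\rho$. Since $R:=R(u,z)\le\norm{u-\Phi(u)}+2\norm{z-T(u)}$, we get $\Ln R\le\bar r$. Now use $e(X,\Dimp(\lambda))\le\Omega_\lambda(\kappa R)\le H_\lambda[\Omega]\kappa R$ in \eqref{eq:master} with $p=2$.

(iii) The law of $R$ depends on $\lambda$, so we dominate it by one that does not. Let $R^*$ satisfy $\PP(R^*>s)=\min\{1,\bar r^2/s^2\}$, so that $\EE R^*=2\bar r$. By Markov's inequality, $R^*$ stochastically dominates $R$ for every $\lambda\in Q$. Since $\Omega_\lambda$ is nondecreasing, Tonelli's theorem and Lemma~\ref{lm:Omega} give
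\[
\EE_Q\EE[\Omega_\lambda(\kappa R)]\le\EE\,\EE_Q[\Omega_\lambda(\kappa R^*)]\le2N\kappa\bar r/\delta.
\]
Insert this in \eqref{eq:master} with $p=1$.
\end{proof}

It remains to produce a point with small residual. The next lemma adapts the recursive estimator of \citet{SARAH} to \eqref{eq:comp}.

\begin{lemma}[Fixed-point solver]\label{lm:solver}
Let Assumptions~\ref{ass:comp} and~\ref{ass:var} hold. From a point with residual at most $r_0$, one can compute $u$ with $\Ln{u-\Phi(u)}\le\rho$ using $O(\sigma_0^2/\rho^2+\chi\log(2+r_0/\rho))$ samples.
\end{lemma}

\begin{proof}
We describe an epoch that halves the residual. Suppose that $\Ln{u_0-\Phi(u_0)}\le r$, and set
\[
J_0=\lceil36(\chi+\sigma_0^2/r^2)\rceil,\qquad n=\lceil512(1+\kappa\sigma_1^2)\rceil,\qquad l=\lceil12\kappa\rceil.
\]
Let $z_0$ be the average of $\hat T_\xi(u_0)$ over $J_0$ fresh samples. For $i\ge0$, let $u_{i+1}=G(z_i)$, and let $z_{i+1}-z_i$ be the average of $\hat T_\xi(u_{i+1})-\hat T_\xi(u_i)$ over $n$ fresh samples. The epoch returns $u_l$.

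Put $d_i=\Ln{u_{i+1}-u_i}$ and $\beta_i=\Ln{z_i-T(u_i)}$. By \eqref{eq:var}, $\beta_0\le(\sigma_0+\sigma_1\kappa r)/\sqrt{J_0}\le r/3$. Hence $d_0\le r+\beta_0\le4r/3$.

Given the past, $z_{i+1}-z_i$ has mean $T(u_{i+1})-T(u_i)$ and variance at most $\sigma_1^2\norm{u_{i+1}-u_i}^2/n$. Since $\sigma_1^2/n\le1/(512\kappa)$,
\[
d_{i+1}^2\le q_G^2\Big(q_T^2+\frac{\sigma_1^2}n\Big)d_i^2\le\Big(1-\frac1{2\kappa}\Big)d_i^2,\qquad
\beta_{i+1}^2\le\beta_i^2+\frac{d_i^2}{512\kappa}.
\]
Thus $d_l\le\exp(-3)d_0\le d_0/16$ and $\sum_id_i^2\le2\kappa d_0^2$. The latter gives $\beta_l\le\beta_0+d_0/16$. Consequently
\[
\Ln{u_l-\Phi(u_l)}\le d_l+\beta_l\le d_0/8+\beta_0\le r/2.
\]
The epoch uses $O(\chi+\sigma_0^2/r^2)$ samples. Run it with $r=r_0,r_0/2,\dots$ as long as $r>\rho$, and add the costs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:samples}]
Apply Lemma~\ref{lm:solver} with $\rho=\epsilon/(96\kappa H)$. Then run Algorithm~1 with
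\[
J=\lceil\chi+(64\kappa H\sigma_0/\epsilon)^2+(8\kappa\sigma_2/\epsilon)^2\rceil,\qquad k=1+\lceil\chi(16W/\epsilon)^2\rceil.
\]
Each of $2\kappa\sigma_2/\sqrt J$, $4W\sqrt{\chi/k}$, $24\kappa H\rho$ and $16\kappa H\sigma_0/\sqrt J$ is at most $\epsilon/4$. Both claims follow from parts (ii) and (iii) of Theorem~\ref{th:stoch}, and the total number of samples is \eqref{eq:samples}.
\end{proof}

\section{Bilevel Optimization}\label{app:bilevel}

\begin{proof}[Proof of Corollary~\ref{cor:bilevel}]
Apply Lemma~\ref{lm:reg}(ii) to $F=E/b$. By Lemma~\ref{lm:key}, the resulting modulus $\mu$ is $N_E$-tame. Almost every $\lambda$ lies in $\Oreg$ and is a point of differentiability of $f$. For such $\lambda$, $A\in D_E(u,\lambda)$ and $X\in\X(\lambda)$,
\[
\norm{A_1X+A_2-f'}\le b\norm{X-w'}+\norm{A_1w'+A_2-f'}\le b\norm{X-w'}+b\,\mu_\lambda(r).
\]
Here we used $\norm{u-w(\lambda)}\le r$ and $|E(u,\lambda)-f(\lambda)|\le br$. Take the supremum over $A$ and $X$, and average over $Q$.
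\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lowdet}]
(i) We discard finitely many values of $\lambda\in Q$. The Jacobian of $\Phi$ is $0$ if $qu<s_n$, is $[q,-s_n']$ if $qu>s_n$, and is the segment between them if $qu=s_n$. Hence $\Dfix=\{0\}$ and $\omega_\lambda(r)=\ind\{s_n\le qr\}$. The AID-FP error at $u=r$ is $\kappa_k\ind\{s_n<qr\}$. By induction, $w_t=\max\{0,q^t-\kappa_ts_n\}$. For all but finitely many $\lambda$ the first $t$ steps avoid the kinks, so $\err_t=|w_t'|=\kappa_t\ind\{s_n<q^t/\kappa_t\}$. All the formulas follow from the uniform distribution of $s_n$.

(ii) Here $w_t(\lambda)=q^t\exp(2\mathrm it\arctan\lambda)$, so $\err_t=|w_t'|=2tq^t/(1+\lambda^2)$.

(iii) Let $\psi(0)=0$ and $\psi(u)=1$ for $|u|\ge1$. For $0<|u|<1$, let $\psi(u)$ be either $1/(1-\log|u|)$ or $|u|^\theta$. In both cases $|u\psi'(u)|\le\psi(u)$. Define
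\[
\Phi(u,\lambda)=\tfrac12u+\tfrac14\min\{|u|,\psi(u)|\lambda|\}.
\]
This map is continuous, definable, and $C^1$ outside a closed definable null set. Where $\psi(u)|\lambda|<|u|$, we have $|\psi'(u)\lambda|\le1$. Thus $|\partial_1\Phi|\le3/4$ and $|\partial_2\Phi|\le\psi(u)/4$ outside that set. Almost every line meets the set in finitely many points, so $\Phi$ is Lipschitz. Assumption~\ref{ass:main} therefore holds with $q=3/4$.

The bound on $\partial_2\Phi$ gives $D_{\Phi,2}(0,0)=\{0\}$, hence $\Dfix(0)=\{0\}$. At $\lambda=0$ we have $w_t=2^{-t}$, and $D_\Phi(u,0)=\{[\frac12,a]:|a|\le\psi(u)/4\}$ for $u\ne0$. In either scheme, choose $a=0$ at every step but the last, and the largest $a$ at the last step. The error is at least $\psi(2^{-t})/4$, which gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lowstoch}]
We use Le Cam's two-point method. In each case $\xi$ is Gaussian with variance $\sigma^2$ and mean $\vartheta\in\{\vartheta_0,\vartheta_1\}$, where $|\vartheta_1-\vartheta_0|\le\sigma/\sqrt K$. The two laws of the $K$ samples have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, the minimum of their densities has integral at least $1/2$.

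Let $a_0(\lambda),a_1(\lambda)$ be the two values of $w'(\lambda)$, and let $D=|a_1-a_0|$. Integrate the inequality $|\hat g-a_0|^p+|\hat g-a_1|^p\ge2(D/2)^p$ against that minimum. The two risks at $\lambda$ then sum to at least $(D/2)^p$. Hence one of the two averaged risks is at least $\frac12\EE_Q[(D/2)^p]$.

(i) Take $G(z)=\max\{0,z\}$ and $\hat T_\xi(u,\lambda)=qu+\xi-s_n(\lambda)$, with $\sigma=\sigma_0$, $\vartheta_0=0$ and $\vartheta_1=\min\{2^{-n},\sigma_0/\sqrt K\}$. Then $w=\kappa\max\{0,\vartheta-s_n\}$. So $D=\kappa$ almost everywhere on $\{s_n<\vartheta_1\}$, a set of probability $2^n\vartheta_1$. This gives the lower bound.

To bound $\Omega$, use the residuals $g_1,g_2$ from the proof of Lemma~\ref{lm:Omega}. They satisfy
\[
z-q\max\{0,z\}=\vartheta-s_n+qg_1+g_2.
\]
If $\kappa R(u,z)\le r$ and $|\vartheta-s_n|>r/\kappa$, then $z$ is nonzero and has the sign of $\vartheta-s_n$, so $X(B,C)=w'$. In any case, both numbers lie in the interval $-s_n'\cdot[0,\kappa]$. Hence $\EE_Q[\Omega_\lambda(r)]\le\kappa\,\PP_Q(|\vartheta-s_n|\le r/\kappa)\le2^{n+1}r$.

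(ii) Take $G(z)=z$ and $\hat T_\xi(u,\lambda)=\xi u+\lambda$, with $\sigma=1$, $\vartheta_0=q$ and $\vartheta_1=q-K^{-1/2}\in[0,q]$. Then $w'=1/(1-\vartheta)$, and
\[
D=\frac{K^{-1/2}}{(1-q)(1-q+K^{-1/2})}\ge\frac{\kappa^2}{2\sqrt K}.
\]

(iii) Take $G(z)=z$ and $\hat T_\xi(u,\lambda)=qu+\xi\lambda$, with $\sigma=\sigma_2$, $\vartheta_0=0$ and $\vartheta_1=\sigma_2/\sqrt K$. Then $w'=\kappa\vartheta$ and $D=\kappa\sigma_2/\sqrt K$.

In (ii) and (iii) the maps $T$ and $G$ are affine, so $\Omega\equiv0$, and $D$ does not depend on $\lambda$.
\end{proof}

\end{document}
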